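\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Round Robin Within Classes Is Optimal over Heterogeneous, Positively Correlated ON/OFF Channels with Immediate ARQ Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a downlink in which $N$ users have independent, positively correlated Markov ON/OFF channels with the same ON rate. In each slot $M$ users are served, and the scheduler learns about a channel only from the ACK or NACK that follows a transmission. When all channels have the same statistics, a round-robin rule is known to be exactly optimal. When the users fall into several classes, the known general guarantees are approximate or hold only in the limit of many users.

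We prove exact structural results for the heterogeneous system. Suppose that each ACK or NACK arrives before the next user is chosen, which is automatic when $M=1$. Then, for all $N$ and $M$, any number of classes, and finite-horizon, discounted or long-run average throughput: (1) serving a user is optimal exactly when its belief is at or above a threshold that does not depend on that belief; (2) some optimal scheduler runs \emph{round robin inside every class}, so that it only has to decide which class to serve next. Both results follow from a bound on the value of exploration: learning the state of a channel is worth at most the probability that the channel is OFF. If feedback arrives only at the end of the slot, (2) remains true for $M\in\{1,N-1\}$, and for every class whose correlation is at most $1/2$. It fails in general, as we show by a finite-horizon example with two classes.
\end{abstract}

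\section{Introduction}

A base station that relies on ARQ feedback sees a user's channel only when it transmits to that user. If the channels have memory, each transmission has two uses: it may deliver a packet, and it improves later decisions. The resulting scheduling problem is a restless bandit \cite{Whittle} with partially observed arms.

For statistically identical, positively correlated ON/OFF channels the problem is solved. The scheduler should serve the users most likely to be ON, and this amounts to keeping a user after an ACK and sending it to the back of a list after a NACK. Zhao, Krishnamachari and Liu \cite{ZKL} found this round-robin structure and proved its optimality for two channels. Ahmad, Liu, Javidi, Zhao and Krishnamachari \cite{ALJZK} proved it for any number of channels, and Ahmad and Liu \cite{AL} allowed several transmissions per slot. These proofs evaluate the round-robin policy and show that no single deviation improves it. They need a complete candidate for the optimal policy.

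No such candidate is known when the channels differ. Liu and Zhao \cite{LZ} computed Whittle's index in closed form. Guha, Munagala and Shi \cite{GMS} gave a $(2+\epsilon)$-approximation, and Li and Neely \cite{LN} used round-robin policies to bound the capacity region from inside. The myopic policy has been proved optimal under additional conditions on the parameters \cite{WCL}. Ouyang, Eryilmaz and Shroff \cite{OES} modeled heterogeneity by two \emph{classes} of channels. They proved that Whittle's index policy is optimal in the limit of many users, either from a suitable initial state or under a recurrence assumption. Later work on finite-state restless bandits gave convergence rates \cite{GGY}, and other policies that need no global attractor assumption \cite{HXCW} or allow all arms to differ \cite{ZHW}. These asymptotic results do not describe the optimal decisions in a finite system.

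The class model of \cite{OES} suggests an exact question. Round robin over all users is in general not optimal once there are two classes. Is it still optimal \emph{inside} each class? The answer is not evident, because the feedback from one class also guides the service given to the others. A user who is less likely to be ON might be the more informative one for that purpose. We show that this can happen if several users must be chosen before any of them answers, and that it cannot help otherwise.

Our method does not evaluate any policy. We identify an inequality that the dynamic programming operator preserves, and derive the structure from it. The inequality is related in spirit to a step in \cite{ALJZK}, where a coupling shows that a cyclic shift of the list costs the round-robin policy at most one packet. Ours concerns the unknown optimal value function and needs no symmetry. The contributions are as follows; to our knowledge they are new for heterogeneous channels.

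\begin{itemize}
\item In Section~\ref{sec:bound} we show that, under immediate feedback, the information in a transmission is worth at most its NACK probability. It follows that the optimal decision has a threshold form in each user's belief. No two users need to be alike.

\item In Section~\ref{sec:opt} we prove that, under immediate feedback, round robin within every class is exactly optimal. With one class this recovers the theorems of \cite{ALJZK,AL} for positively correlated channels, and extends them to a number of transmissions that varies from slot to slot.

\item In Section~\ref{sec:batch} we turn to end-of-slot feedback, the timing used in \cite{OES}. We give three cases in which the round-robin result survives, and a two-class, finite-horizon example in which it fails.
\end{itemize}

We do not determine which class should be served, and we make no claim about the recurrence assumption of \cite{OES}.

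\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{Downlink Channel Model}

Time is slotted and there are $N\ge2$ users. The channel $C_i[t]\in\{0,1\}$ of user $i$ is constant during slot $t$. The channels are independent Markov chains with
\[
p_i=P(C_i[t+1]=1\mid C_i[t]=1),\qquad r_i=P(C_i[t+1]=1\mid C_i[t]=0).
\]
We assume $0<r_i\le p_i<1$, and call $\lambda_i=p_i-r_i$ the correlation of the channel. Users with the same pair $(p_i,r_i)$ form a \emph{class}. The number $K$ of classes may be anything from $1$ to $N$.

\subsection{Scheduling Model -- Two Feedback Timings}

In each slot the base station transmits to $M\le N$ distinct users. A transmission to user $i$ delivers $C_i[t]$ packets, and its ACK or NACK reveals $C_i[t]$. Allowing fewer than $M$ transmissions would not help, since unwanted feedback can be ignored. We consider two timings.

\begin{itemize}
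\item \emph{Immediate feedback.} The users are chosen one after another, and each answer arrives before the next choice, as in a time-division frame with per-packet acknowledgments.
\item \emph{End-of-slot feedback.} All $M$ users are chosen before any of them answers.
\end{itemize}
The two models are the same when $M=1$.

The belief $\pi_i$ is the conditional probability that channel $i$ is ON in the current slot. The initial vector $\pi\in[0,1]^N$ is arbitrary. An answer from user $i$ changes $\pi_i$ to $0$ or $1$. Between slots, $\pi$ changes to $T\pi$, where
\[
(T\pi)_i=\pi_ip_i+(1-\pi_i)r_i .
\]

\subsection{Scheduling Problem -- Optimality Equations}

We maximize the expected throughput under any of three criteria:
\begin{itemize}
\item the total over $H$ slots, with discount factor $\beta\in(0,1]$;
\item the infinite-horizon total, with $\beta\in(0,1)$;
\item the lower limit of the time average, for which we put $\beta=1$.
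\end{itemize}
Under the first criterion, $M$ may be replaced by any sequence $M[t]\in\{0,\dots,N\}$.

For a function $g$ on $[0,1]^N$, define
\[
E_ig(\pi)=\pi_i\,g(\pi^{i\to1})+(1-\pi_i)\,g(\pi^{i\to0}),\qquad I_ig=E_ig-g,
\]
where $\pi^{i\to s}$ is $\pi$ with its $i$th coordinate set to $s$. Thus $I_ig$ is the value of learning the state of channel $i$. The operators $E_i$ commute, and we write $E_S=\prod_{i\in S}E_i$.

Let $f$ be the value at the start of the next slot, so that
\[
u(\pi)=\beta f(T\pi)
\]
is the value at the end of the current one. Under immediate feedback, let $\cA$ be the set of users not yet served in the slot, and let $m\le|\cA|$ be the number of transmissions left. The value $v_m^{\cA}$ is given by $v_0^{\cA}=u$ and
\begin{equation}
\label{eq:dp}
Q_m^{\cA}(\pi,i)=\pi_i+E_iv_{m-1}^{\cA\setminus i}(\pi),\qquad
v_m^{\cA}(\pi)=\max_{i\in\cA}Q_m^{\cA}(\pi,i).
\end{equation}
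The \emph{slot operator} is $\Lambda f=v_M^{\{1,\dots,N\}}$. Under end-of-slot feedback it is instead
\begin{equation}
\label{eq:dpb}
\Lambda f(\pi)=\max_{|S|=M}\Big[\sum_{i\in S}\pi_i+E_Su(\pi)\Big].
\end{equation}

The next lemma lets us treat the three criteria together.

\begin{lemma}
\label{lem:dp}
For either timing and each criterion, one can assign to each slot a function $f$ with the following properties.

\noindent(i) A policy that always chooses a maximizer in \eqref{eq:dp}, or in \eqref{eq:dpb}, is optimal.

\noindent(ii) $f$ is nondecreasing and $1/(1-\lambda_i)$-Lipschitz in $\pi_i$.

\noindent(iii) $f$ belongs to every family of functions that contains $0$, is closed under uniform limits and addition of constants, and is preserved by the slot operators of the problem for all $\beta\in(0,1]$.
\end{lemma}

\noindent\textbf{Proof:} This is dynamic programming, with a vanishing-discount argument for the average criterion. See Appendix~\ref{app:dp}. \hfill$\blacksquare$
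\vspace{3pt}

We call a decision \emph{optimal} if it attains the maximum in the optimality equation built from this $f$.

\section{Upper Bound on the Value of Exploration}
\label{sec:bound}

In this section feedback is immediate. Let $\cF$ be the family of continuous functions $f$ on $[0,1]^N$ such that

\vspace{3pt}
\noindent(F1) $f$ is convex in each coordinate;

\noindent(F2) $f$ is unchanged when coordinates of the same class are permuted;

\noindent(F3) $I_if(\pi)\le1-\pi_i$ for all $i$ and $\pi$.
\vspace{3pt}

Property (F1) is the usual convexity of partially observed problems \cite{SS}, and it gives $I_if\ge0$. The new property is (F3). It is preserved for the following reason. If it holds at the end of a slot, then a transmission is worth at most $\pi_i+(1-\pi_i)=1$ packet, counting both delivery and information. A scheduler that lacks the state of channel $i$ can obtain it by serving $i$ first. This loses nothing if the channel is ON and one transmission if it is OFF, which gives (F3) at the start of the slot.

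We first check that fading between slots preserves the bound.

\begin{lemma}
\label{lem:fade}
If $f\in\cF$, then $u\in\cF$ and $I_iu(\pi)\le(1-r_i)(1-\pi_i)$.
\end{lemma}

\noindent\textbf{Proof:} Properties (F1) and (F2) pass to $u$ because $T$ is affine in each coordinate and acts identically within a class. Write $x=\pi_i$, $p=p_i$, $r=r_i$ and $z=xp+(1-x)r$. Let $J(y)$ be the value of $I_if$ at the point $(T\pi)^{i\to y}$. Along this line $f$ is an affine function minus $J$. Hence $J$ is concave, and
\begin{equation}
\label{eq:J}
I_iu(\pi)=\beta\big[J(z)-xJ(p)-(1-x)J(r)\big].
\end{equation}
By (F1) and (F3), $0\le J(y)\le1-y$. The concave function $J(y)+y$ therefore attains its maximum on $[0,1]$ at $y=1$, and so it is nondecreasing. Since $z\le p$,
\[
J(z)\le J(p)+p-z=J(p)+(1-x)(p-r).
\]
The bracket in \eqref{eq:J} is thus at most
\[
(1-x)\big[J(p)+p-r-J(r)\big]\le(1-x)(1-r).
\]
This proves the lemma. \hfill$\blacksquare$
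\vspace{3pt}

Next we pass through the slot. The loss from serving user $i\in\cA$ next is
\[
\Delta_m^{\cA}(\pi,i)=v_m^{\cA}(\pi)-Q_m^{\cA}(\pi,i).
\]

\begin{lemma}
\label{lem:slot}
Let $u\in\cF$, $1\le m\le|\cA|$ and $i\in\cA$. Then $\Delta_m^{\cA}(\pi,i)$ is convex in $\pi_i$, and
\[
0\le\Delta_m^{\cA}(\pi,i)\le1-\pi_i,\qquad I_iv_m^{\cA}(\pi)\le1-\pi_i .
\]
\end{lemma}

\noindent\textbf{Proof:} We first show by induction on $m$ that
\begin{equation}
\label{eq:one}
v_m^{\cA}(\pi)\le1+v_{m-1}^{\cA\setminus i}(\pi)\qquad\text{whenever }\pi_i\in\{0,1\}.
\end{equation}
For $m=1$ and every $j$, (F3) gives $Q_1^{\cA}(\pi,j)=\pi_j+I_ju+u\le1+u$. Let $m\ge2$. Since $\pi_i\in\{0,1\}$, serving $i$ yields $\pi_i+v_{m-1}^{\cA\setminus i}(\pi)$, which obeys the bound. For $j\ne i$, the induction hypothesis gives
\[
Q_m^{\cA}(\pi,j)\le\pi_j+1+E_jv_{m-2}^{\cA\setminus\{i,j\}}(\pi)
=1+Q_{m-1}^{\cA\setminus i}(\pi,j)\le1+v_{m-1}^{\cA\setminus i}(\pi).
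\]
This proves \eqref{eq:one}.

The function $Q_m^{\cA}(\pi,j)$ is affine in $\pi_j$ and, by induction, convex in every other coordinate. So $v_m^{\cA}$ is convex in each coordinate, and $\Delta=\Delta_m^{\cA}(\cdot,i)$ is convex in $\pi_i$. It is nonnegative by definition. By \eqref{eq:one}, $\Delta=0$ at $\pi_i=1$ and $\Delta\le1$ at $\pi_i=0$. Hence $\Delta\le E_i\Delta\le1-\pi_i$. Finally, $v_m^{\cA}-\Delta$ is affine in $\pi_i$, so
\[
I_iv_m^{\cA}=E_i\Delta-\Delta\le1-\pi_i .
\]
This proves the lemma. \hfill$\blacksquare$

\begin{proposition}
\label{prop:bound}
Assume immediate feedback. Under each of the three criteria, the following hold at every decision and for every user $i$ not yet served in the slot.

\noindent(i) The state of channel $i$ is worth at most $(1-r_i)(1-\pi_i)$ to later slots, that is, $I_iu\le(1-r_i)(1-\pi_i)$.

\noindent(ii) The loss from serving $i$ next is at most $1-\pi_i$.

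\noindent(iii) There is a threshold $\theta_i\in[0,1]$, which depends on the rest of the state but not on $\pi_i$, such that serving $i$ next is optimal if and only if $\pi_i\ge\theta_i$.
\end{proposition}

\noindent\textbf{Proof:} The recursion \eqref{eq:dp} treats users of one class symmetrically. Lemmas~\ref{lem:fade} and~\ref{lem:slot} therefore show that $\Lambda$ maps $\cF$ into itself, for every $M$ and $\beta$. (For $M=0$ we have $\Lambda f=u$.) By Lemma~\ref{lem:dp}(iii), $f\in\cF$ in every slot. This gives (i) and (ii). The loss is a continuous, nonnegative, convex function of $\pi_i$ that vanishes at $1$. Its zero set is therefore an interval $[\theta_i,1]$. \hfill$\blacksquare$
\vspace{3pt}

\noindent\textbf{Remark:} A threshold structure is known for a single channel competing with a constant subsidy, and it underlies Whittle's index \cite{LZ}. Part (iii) gives one for the coupled $N$-user problem. The bounds in (i) and (ii) do not grow with $N$, with the horizon, or with the length of the channel memory.

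\section{Class-Wise Round Robin Policy Description}
\label{sec:crr}

\noindent\textbf{Class-Wise Round Robin (CRR):} \emph{Keep one list per class, initially sorted by decreasing belief. For each transmission, choose a class and serve the first user in its list who has not been served in this slot. At the end of the slot, move the users who sent an ACK to the head of their list, and those who sent a NACK to its tail.}
\vspace{3pt}

A CRR policy is specified by its rule for choosing the class, which may depend on the whole history. Under end-of-slot feedback, the rule chooses how many users to take from the head of each list.

The lists stay sorted by belief. Indeed, an ACK leads to belief $p_i$, a NACK leads to belief $r_i$, and $T$ maps the other beliefs of the class into $[r_i,p_i]$ without reversing their order. Maintaining the lists needs no knowledge of the channel parameters. Since Whittle's index is nondecreasing in the belief \cite{LZ,OES}, Whittle's index policy is a CRR policy when ties within a class follow the list.

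\section{Optimality of Class-Wise Round Robin}
\label{sec:opt}

To compare two users of one class, we measure both choices against the plan of serving the two users in succession. The value of that plan does not depend on their order. What remains is covered by the following lemma.

\begin{lemma}
\label{lem:swap}
Let $D_0,D_1$ be nonnegative convex functions on $[0,1]$ that vanish at $1$, and put $G(a,b)=aD_1(b)+(1-a)D_0(b)$. For $0\le b<a\le1$,
\[
G(a,b)-G(b,a)\ge\frac{a-b}{1-b}\,D_1(b)\ge0 .
\]
\end{lemma}

\noindent\textbf{Proof:} Convexity gives $(1-b)D_s(a)\le(1-a)D_s(b)$ for $s=0,1$. So the terms in $D_0$ contribute a nonnegative amount. The terms in $D_1$ contribute at least $\big[a-b(1-a)/(1-b)\big]D_1(b)$, which is the stated bound. \hfill$\blacksquare$
\vspace{3pt}

We can now prove the main result.

\begin{proposition}
\label{prop:main}
Assume immediate feedback. For all $N$, $M$ and $K$, all initial beliefs, and each of the three criteria, some CRR policy is optimal among all policies.

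More precisely, if $i,j\in\cA$ are in the same class and $\pi_i\ge\pi_j$, then
\[
Q_m^{\cA}(\pi,i)\ge Q_m^{\cA}(\pi,j)\qquad(1\le m\le|\cA|).
\]
For $m=1$ the difference is at least $r_i(\pi_i-\pi_j)$.
\end{proposition}

\noindent\textbf{Proof:} As in Proposition~\ref{prop:bound}, $u\in\cF$. Write $a=\pi_i$ and $b=\pi_j$. If $a=b$, the two values are equal by symmetry, so let $a>b$. Let $\pi(s,y)$ denote $\pi$ with coordinates $i$ and $j$ set to $s$ and $y$.

Suppose first that $m\ge2$. Define
\[
D_s(y)=\Delta_{m-1}^{\cA\setminus i}\big(\pi(s,y),j\big),\qquad
B=a+b+E_iE_jv_{m-2}^{\cA\setminus\{i,j\}}(\pi).
\]
By Lemma~\ref{lem:slot}, $D_0$ and $D_1$ satisfy the assumptions of Lemma~\ref{lem:swap}. Substituting
$v_{m-1}^{\cA\setminus i}=Q_{m-1}^{\cA\setminus i}(\cdot,j)+\Delta_{m-1}^{\cA\setminus i}(\cdot,j)$
in \eqref{eq:dp} gives the first of the identities
\begin{equation}
\label{eq:G}
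Q_m^{\cA}(\pi,i)=B+G(a,b),\qquad Q_m^{\cA}(\pi,j)=B+G(b,a).
\end{equation}
The second follows in the same way. It involves the same functions $D_s$, because $i$ and $j$ are in the same class and both belong to $\cA$.

For $m=1$, define instead
\begin{equation}
\label{eq:m1}
D_s(y)=1-y-I_ju\big(\pi(s,y)\big),\qquad B=a+b-1+E_iE_ju(\pi).
\end{equation}
These functions are convex by (F1), nonnegative by (F3), and zero at $y=1$. Substituting $u=E_ju-I_ju$ in $Q_1^{\cA}(\pi,i)=a+E_iu$ gives the first identity in \eqref{eq:G}, and (F2) gives the second.

In both cases Lemma~\ref{lem:swap} yields $Q_m^{\cA}(\pi,i)\ge Q_m^{\cA}(\pi,j)$. For $m=1$, Lemma~\ref{lem:fade} gives $D_1(b)\ge r_i(1-b)$, and hence the stated gap.

Since the lists are sorted, at every decision the first unserved user of some list attains the maximum in \eqref{eq:dp}. Always choosing such a user is a CRR policy, and it is optimal by Lemma~\ref{lem:dp}(i). \hfill$\blacksquare$
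\vspace{3pt}

\noindent\textbf{Remarks:}

1) Each decision has at most $K$ candidates instead of $N$, so with two classes it is binary. The order within a class does not depend on the other classes, the horizon or the discount factor. Whittle's index policy can therefore err only in its choice of class.

2) For $M=1$ the gap is strict. Under the finite-horizon and discounted criteria, \emph{every} optimal policy then almost surely serves a user of highest belief within the class that it chooses.

3) The proofs treat one slot at a time. Over a finite horizon they apply unchanged if the transition probabilities vary with time in a known way, provided that $p_i[t]\ge r_i[t]$ and users of one class share the same sequence.

4) Positive correlation enters the comparison only through the inequality $z\le p$ in Lemma~\ref{lem:fade}. Some such condition is needed: serving the highest belief can be suboptimal for four identical, negatively correlated channels \cite{ALJZK}.

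\section{Class-Wise Round Robin under End-of-Slot Feedback}
\label{sec:batch}

With end-of-slot feedback the scheduler cannot learn a channel's state before it commits the rest of the slot. One wrong belief may then spoil many transmissions, and the argument for (F3) breaks down. The round-robin structure survives in the following cases.

\begin{proposition}
\label{prop:batch}
Assume end-of-slot feedback and any of the three criteria.

\noindent(i) If $M\in\{1,N-1\}$, some CRR policy is optimal.

\noindent(ii) For every $M$, some optimal policy follows the lists in all classes with $\lambda_i\le1/2$, whatever the other classes are.

\noindent(iii) If the number of users to be served from each class in each slot is fixed in advance, then following the lists maximizes the throughput of every class.
\end{proposition}

\noindent\textbf{Proof:} In (i) and (ii) we verify (F3) directly and exchange users as in the case $m=1$ above. Part (iii) is Proposition~\ref{prop:main} for one class. See Appendix~\ref{app:batch}. \hfill$\blacksquare$
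\vspace{3pt}

In general, however, the timing assumption in Proposition~\ref{prop:main} cannot be removed.

\begin{proposition}
\label{prop:counter}
Under end-of-slot feedback there is a system with two classes, $0<r_i<p_i<1$, a constant $M$, a finite undiscounted horizon and initial beliefs $\pi_i\in(r_i,p_i)$, in which no CRR policy is optimal.
\end{proposition}

\noindent\textbf{Proof Outline:} The full proof is in Appendix~\ref{app:counter}. It rests on the following mechanism.

$\bullet$ Class 2 has $M-2$ users that recover quickly and then stay ON. In the long run the scheduler needs two ON users from class 1, which fades very slowly.

$\bullet$ Class 1 has three promising users and many unpromising ones. In slot 1, the transmissions freed by class-2 NACKs can be used to search among the unpromising users. This pays only if fewer than two promising users are ON.

$\bullet$ In slot 0 there is room for two promising users. If exactly one of them sends an ACK, the scheduler does not know whether to search. Serving the third-best user in place of the second-best makes this outcome less likely, and the gain exceeds the cost. \hfill$\blacksquare$

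\section{Conclusion}

For heterogeneous, positively correlated ON/OFF channels with a common ON rate and immediate ARQ feedback, the value of exploring a channel is at most the probability that it is OFF. This bound gives the optimal scheduler a threshold form in each belief and makes round robin exactly optimal inside every class, at every system size. With end-of-slot feedback the round-robin structure holds in the cases of Proposition~\ref{prop:batch}, and can fail with two classes.

Our counterexample uses a finite horizon and a large $M$. We do not know whether CRR policies can lose long-run average throughput under end-of-slot feedback, or whether they are always optimal there for $M=2$. The optimal choice among classes is also open.

\appendices

\section{Proof of Lemma~\ref{lem:dp}}
\label{app:dp}

Put $c_i=1/(1-\lambda_i)$. Say that a function has slope in $[0,c]$ if it is nondecreasing and $c$-Lipschitz in $\pi_i$. If $f$ has slope in $[0,c_i]$, then $u$ has slope in $[0,\lambda_ic_i]=[0,c_i-1]$.

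The operators $E_j$ with $j\ne i$ preserve slope bounds, and so do maxima. If $g$ has slope in $[0,c_i-1]$, then $\pi_i+E_ig$ has slope in $[0,c_i]$. By induction on $m$, the function $v_m^{\cA}$ has slope in $[0,c_i-1]$ if $i\notin\cA$, and in $[0,c_i]$ if $i\in\cA$. The same bounds apply to the terms of \eqref{eq:dpb}. So both slot operators preserve property (ii).

For a finite horizon, start from $0$ and apply the slot operators backward in time. For the discounted criterion, $\Lambda$ is a contraction, and we take its fixed point $f_\beta=\lim_n\Lambda^n0$. In both cases (i) is the usual verification theorem, and (ii) and (iii) hold by construction.

For the average criterion, the functions $f_\beta-f_\beta(0)$ are uniformly bounded and uniformly Lipschitz, and $0\le(1-\beta)f_\beta(0)\le M$. By the Arzel\`a--Ascoli theorem there is a sequence $\beta\to1$ along which $f_\beta-f_\beta(0)$ converges uniformly to some $f$, and $(1-\beta)f_\beta(0)$ converges to some $g^*$. Passing to the limit in the fixed-point equation gives
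\[
f+g^*=\Lambda f\qquad\text{with }\beta=1 .
\]
Summing this equation along a trajectory shows that every policy delivers at most $Hg^*+2\max|f|$ packets in expectation over $H$ slots. A policy that chooses maximizers delivers at least $Hg^*-2\max|f|$. This proves (i). Properties (ii) and (iii) pass to the limit.

\section{Proof of Proposition~\ref{prop:batch}}
\label{app:batch}

The operator \eqref{eq:dpb} preserves continuity, (F1) and (F2). By Lemma~\ref{lem:dp}(iii), $f$ and $u$ have these properties in every slot.

Suppose that $I_ju\le1-\pi_j$ for all users $j$ of some class. Let an optimal set be $S\cup\{j\}$ with $j\notin S$, and suppose that it omits a user $i$ of the same class who precedes $j$ in the list. As a function of $(\pi_i,\pi_j)$, the function $E_Su$ is symmetric and convex in each argument. It also satisfies $I_jE_Su=E_SI_ju\le1-\pi_j$. The argument at \eqref{eq:m1}, with $E_Su$ in place of $u$, shows that $S\cup\{i\}$ is optimal too. Finitely many exchanges give an optimal set that follows the list. For (i) and (ii) it thus suffices to verify the bound on $I_ju$.

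\vspace{3pt}
(i) The case $M=1$ is Proposition~\ref{prop:main}. Let $M=N-1$ and $f\in\cF$, so that $u\in\cF$ by Lemma~\ref{lem:fade}. Let $U$ be the set of all users. Then
\[
\Lambda f=\sum_{l}\pi_l+E_Uu-w,\qquad w=\min_lw_l,\qquad w_l=\pi_l+E_{U\setminus l}I_lu .
\]
By (F1) and (F3), $0\le w_l\le1$. Fix $i$ and regard these as functions of $y=\pi_i$. Since $w_i(1)=1$, the minimum at $y=1$ is attained by some $l\ne i$. For that $l$ the function $w_l$ is affine in $y$, and so
\[
w(y)\le w_l(y)\le yw(1)+1-y .
\]
The function $\Lambda f+w$ is affine in $y$. Therefore
\[
I_i\Lambda f=w(y)-yw(1)-(1-y)w(0)\le1-y .
\]
So $\Lambda$ preserves $\cF$, and Lemmas~\ref{lem:dp} and~\ref{lem:fade} give $u\in\cF$ in every slot.

\vspace{3pt}
(ii) By Lemma~\ref{lem:dp}(ii), $u$ is nondecreasing in $\pi_j$, with Lipschitz constant $\lambda_j/(1-\lambda_j)\le1$. Hence
\[
I_ju(\pi)\le u(\pi^{j\to1})-u(\pi)\le1-\pi_j .
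\]

(iii) Each class is now a one-class system with a given sequence $M[t]$. Feedback from the other classes acts only as independent randomization. A one-class system has only one CRR policy, and that policy makes no use of feedback within a slot. By Proposition~\ref{prop:main} it is optimal over every finite horizon, even among policies with immediate feedback. The other two criteria follow by letting the horizon grow.

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

\subsection{The System}

We minimize the expected number of NACKs. We show that a certain policy beats every policy whose first action follows the lists. There are finitely many deterministic policies, and the cost of each is a polynomial in the transition probabilities. It is therefore enough to prove the strict inequality at boundary values of these probabilities. A small perturbation then gives the proposition.

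Let $\delta$ be the reciprocal of a large integer, and put
\[
\epsilon=\delta^{3/2},\qquad n=3/\delta^2,\qquad M=n+2,\qquad L=2+\lceil1/(\delta\epsilon)\rceil .
\]
After fixing $\delta$ we choose a small $q\in(0,\delta)$, and take the horizon $H=\lceil q^{-1}\ln(1/\epsilon)\rceil$.

\begin{itemize}
\item Class 1 has $(p,r)=(1,0)$, so its channels never change. It has three \emph{tagged} users, numbered $1,2,3$, with beliefs $2\delta,2\delta,\delta$. It also has $MH$ \emph{spare} users with belief $q$.
\item Class 2 has $n$ users with $(p,r)=(1,1-\delta)$ and initial belief $1-\delta^2$. The expected number of them that are OFF in slot $t$ is $3\delta^t$.
\end{itemize}
Let $X\in\{0,1\}^3$ be the states of the tagged users, and let $|X|$ be the number that are ON.

\subsection{Reduction to the First $L$ Slots}

Let $h_t$ be the positive part of $2-|X|-n_t$, where $n_t$ is the number of spare users that have sent an ACK before slot $t$. Put
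\[
\epsilon_t=(1-q)^{H-t},\qquad \psi_t=\sum_{s=t}^{H-1}\epsilon_s .
\]
Then $\psi_t\le1/q$ and $1-q-q\psi_{t+1}=\epsilon_t$. Define
\[
c_t=(\text{number of NACKs in slot }t)+h_{t+1}\psi_{t+1}-h_t\psi_t .
\]
The sum of the $c_t$ is the total number of NACKs minus $h_0\psi_0$, and $h_0\psi_0$ does not depend on the policy.

Let $e_t$ be the number of spare users served for the first time in slot $t$. Let $\ell_t$ be the number of NACKs from the other users served in that slot. The number $Y$ of ACKs from the $e_t$ new users is binomial with parameters $(e_t,q)$. Averaging $c_t$ over $Y$ gives
\begin{equation}
\label{eq:cbar}
\bar c_t=\begin{cases}
\ell_t+(1-q)e_t,&h_t=0,\\
\ell_t+\epsilon_t(e_t-h_t)+\xi_t,&h_t>0,
\end{cases}
\end{equation}
where $\xi_t=\psi_{t+1}\mathbb{E}(Y-h_t)^+\in[0,M^2q]$. Note that $\xi_t=0$ if $e_t\le h_t$.

If $h_t>0$, at most $n+|X|+n_t=M-h_t$ users other than the untried spare users are ON. Then $\ell_t+e_t\ge h_t$. It follows that $\bar c_t\ge0$ in all cases.

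Define the \emph{reduced problem} as follows. It lasts $L$ slots, and spare users always send a NACK. If $|X|\ge2$, the cost of a slot is its number of NACKs. If $|X|\le1$, the cost is
\[
(\text{NACKs from non-spare users})+\epsilon\,(\text{spare users served}-2+|X|).
\]
Every policy induces a policy for the reduced problem. Let $C$ be its expected total cost there.

Fix $\delta$ and let $q\to0$. Then $\epsilon_t\to\epsilon$ for $t<L$, and the probability of a spare ACK in the first $L$ slots is at most $MLq$. So \eqref{eq:cbar} gives
\begin{equation}
\label{eq:red}
\mathbb{E}\sum_{t<H}c_t\ \ge\ \mathbb{E}\sum_{t<L}\bar c_t\ \ge\ C-o_q(1),
\end{equation}
where $o_q(1)$ tends to zero uniformly over policies. The second inequality is an equality, up to $o_q(1)$, if no spare user is served twice in the first $L$ slots.

Below, $O(\cdot)$ and $o(\cdot)$ without a subscript refer to $\delta\to0$.

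\subsection{The Cost when $|X|\le1$}

Since $M=n+2$, the cost of a slot when $|X|\le1$ equals
\begin{equation}
\label{eq:split}
\begin{split}
&(\text{class-2 NACKs})+\epsilon\,(\text{idle class-2 users})\\
&\quad+(1-\epsilon)(\text{OFF tagged users served})+\epsilon\,(\text{ON tagged users idle}).
\end{split}
\end{equation}

Consider one class-2 user, whose probability of being OFF is $x\in\{0,\delta,\delta^2,\dots\}$. Serving it costs $x$ in expectation. The next value of $x$ is then $\delta$ with probability $x$, and $0$ otherwise. Leaving it idle costs $\epsilon$ and leads to $\delta x$. Put
\[
\kappa=\frac{\epsilon+\delta^2}{1-\delta^2},\qquad \varphi(\delta)=\kappa,\qquad \varphi(x)=(1+\kappa)x\quad(x\le\delta^2).
\]
The \emph{regret} of an action is its expected cost plus the expected change in $\varphi$. For small $\delta$, direct substitution gives these regrets.
\begin{itemize}
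\item At $x=\delta$, idling has regret $0$, and serving has regret $\eta=\delta(1+\kappa)-\kappa=(1-o(1))\delta$.
\item At $x\le\delta^2$, serving has regret $0$, and idling has regret at least $\epsilon/2$.
\end{itemize}
We have $n\varphi(\delta^2)=3(1+\kappa)$, and $\varphi(x)\le(1+\kappa)x$ for all these $x$. Summing over the $L$ slots, the first line of \eqref{eq:split} therefore has expected total
\[
3(1+\kappa)+(\text{expected regrets})-O(\delta^L).
\]

Define the baseline
\[
b(X)=3(1+\kappa)+(1-\epsilon)(3-|X|).
\]
It equals $4+o(1)$ when $|X|=2$. The \emph{excess} at $X$ is the conditional expected cost in the reduced problem minus $b(X)$. Let $C'=C-\mathbb{E}\,b(X)$ be the mean excess.

\subsection{A Policy with $C'\le(7+o(1))\delta^2$}

In slot 0, serve class 2 and tagged users 1 and 3. Continue as follows.
\begin{itemize}
\item If exactly one of the two tagged users sends an ACK, then in slot 1 serve that user, tagged user 2, and all of class 2.
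\item If neither sends an ACK, include tagged user 2 in slot 1.
\item Once $|X|\ge2$ is known, serve class 2 and two ON tagged users.
\item Once $|X|\le1$ is known, take the zero-regret actions for class 2 and serve any tagged user known to be ON. Fill the slot with new spare users.
\end{itemize}

The excesses are as follows.
\begin{itemize}
\item At $X=000$ the excess is at most $0$. At $X=010$ it is at most $\epsilon$, which contributes $o(\delta^2)$.
\item At $X=100$ and $X=001$ it is at most $3\eta$, since on average three class-2 users have $x=\delta$ in slot 1. These states have total probability $(3+o(1))\delta$, so they contribute at most $(9+o(1))\delta^2$.
\item At $X=101$ the cost is at most $3/(1-\delta)$, so the excess is at most $-1+o(1)$. This contributes at most $(-2+o(1))\delta^2$.
\item At $X=110$ and $X=011$ the cost is at most $1+3/(1-\delta)$. These states and $X=111$ contribute at most $o(\delta^2)$.
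\end{itemize}
Thus $C'\le(7+o(1))\delta^2$.

In the original system, run this policy for $L$ slots, ignoring the answers of spare users. After that, $h_t$ is known. From slot $L$ on, serve class 2, $2-h_t$ class-1 users known to be ON, and $h_t$ new spare users. By \eqref{eq:cbar}, $\bar c_t$ is then the number of class-2 NACKs, whose expected total is $O(\delta^L)$. For this policy,
\begin{equation}
\label{eq:up}
\mathbb{E}\sum_{t<H}c_t\le\mathbb{E}\,b(X)+(7+o(1))\delta^2+o_q(1).
\end{equation}

\subsection{Every CRR Policy Has $C'\ge(8-o(1))\delta^2$}

When $|X|=2$, only class 2 and the two ON tagged users can send an ACK in the reduced problem. There are exactly $M$ such users. So in every slot
\begin{equation}
\label{eq:idle}
\text{cost}\ \ge\ (\text{idle class-2 users})+(\text{ON tagged users idle}).
\end{equation}

We first show that a policy gains nothing by never trying a tagged user. Let $|X|\le1$ and $X_j=0$, and let $X^j$ be $X$ with user $j$ switched ON. The probability $\rho$ that $j$ is never served is the same under $X$ and under $X^j$. On that event under $X^j$, user $j$ adds at least $\epsilon$ to the cost of each of the slots $2,\dots,L-1$. This follows from the last term of \eqref{eq:split} if $|X^j|=1$, and from \eqref{eq:idle} if $|X^j|=2$. Since $P(X^j)\ge\delta P(X)$, these terms contribute at least
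\[
\delta P(X)\,\rho\,(L-2)\epsilon\ \ge\ \rho P(X)
\]
to $C$. Different pairs $(X,j)$ use different terms.

In a lower bound we may therefore charge $1-\epsilon$ for \emph{every} OFF tagged user when $|X|\le1$. In return we discard the last term of \eqref{eq:split} and, when $|X|=2$, all slots after slot 1. After this adjustment, the excess at any $X$ with $|X|\le1$ is at least the expected class-2 regret minus $O(\delta^L)$.

Every action serves at least two class-1 users. If slot 0 serves more than two, then some class-2 user is idle, with regret at least $\epsilon/2$. As $P(|X|\ge2)=O(\delta^2)$, we get
\[
C'\ge\epsilon/2-O(\delta^2)>8\delta^2
\]
for small $\delta$.

Otherwise a CRR policy serves class 2 and tagged users 1 and 2 in slot 0. At $X=110$ its expected cost is at least $3$. This state contributes at least $(-4-o(1))\delta^2$.

The states $X=100$ and $X=101$ cannot be distinguished when the action of slot 1 is chosen. Let $\sigma\in[0,3]$ be the expected number of class-2 users that send a NACK in slot 0 and are served in slot 1. It has the same value in both states.
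\begin{itemize}
\item At $X=100$, which has probability $(2+o(1))\delta$, the excess is at least $\eta\sigma-O(\delta^L)$.
\item At $X=101$, which has probability $(2+o(1))\delta^2$, slot 0 costs $4$ in expectation. By \eqref{eq:idle}, slot 1 costs at least $3-\sigma$. So the excess is at least $3-\sigma-o(1)$.
\end{itemize}
Together these two states contribute at least $(6-o(1))\delta^2$, whatever $\sigma$ is. The same holds for $X=010$ and $X=011$. The remaining states contribute at least $-o(\delta^2)$. Hence
\[
C'\ge(12-4-o(1))\delta^2 .
\]

Fix $\delta$ so small that the $o(1)$ terms here and in \eqref{eq:up} are below $1/4$. Then take $q$ small enough. By \eqref{eq:red} and \eqref{eq:up}, every CRR policy has strictly more NACKs in expectation than the policy constructed above. This proves the proposition.

\end{document}
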